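\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\tw{\tilde{w}}
\def\Eppc{E_{\mathrm{PPC}}}
\def\Rcr{R_{\mathrm{cr}}}
\newcommand{\defn}{\mathrel{\stackrel{\Delta}{=}}}

\title{The Exponent Penalty of Constrained Random Codes and Polar Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code for a discrete memoryless channel is drawn subject to a random constraint $S$, each codeword having marginal law $q^n$. Ar{\i}kan's packing lemma shows that rates below $I(X;Y)-\gamma$ are achievable if the output leaks information about $S$ at rate at most $\gamma$. We determine the best error exponent that this hypothesis guarantees, when decoding is by maximum likelihood and a part of the ensemble of vanishing probability may be discarded. The answer is a single-letter formula, valid for all finite alphabets and all rates, and superposition constraints attain it. A zero rate penalty does not imply a zero exponent penalty, even for polar parity checks. For every non-uniform binary $q$ there is a channel on which the polar parity-check ensemble misses the constant-composition random-coding exponent at all rates just below $I(X;Y)$. If both probabilities of $q$ exceed $1/e$, the channel can be chosen so that $q$ achieves its capacity. In two further examples the loss at suitable high rates is by an unbounded factor and affects every subcode: a Z-channel with low-weight codewords and typical frozen values, and typewriter channels of odd prime size with arbitrary frozen values.
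\end{abstract}

\section{Introduction}

A packing lemma for structured codes should say how much performance the structure costs. Ar{\i}kan \cite{Packing} answered this question at the level of rates. If the codewords are drawn subject to a common random constraint $S$, then the loss is at most the rate $\gamma^*$ at which the channel output leaks information about $S$. For binary parity checks he also gave an exponential error bound, based on bounded differences. For polar parity checks he showed that $\gamma^*=0$ under any input distribution. This leaves open whether such constraints are also free at the level of error exponents.

The aim here is to find how far the lemma can be strengthened in that direction. We compute the exact worst-case exponent over all constraints with $\gamma^*\le\gamma$, for maximum-likelihood (ML) decoding after an event of vanishing probability is removed (Theorem~\ref{Thm:Main}). It can lie strictly below the random-coding exponent when $\gamma=0$, and does so on every nontrivial binary erasure channel with uniform inputs. We then prove lower bounds on the error probability under polar parity checks. They show that these checks, too, can cost exponent when the input is non-uniform or non-binary (Theorems~\ref{Thm:Nonuniform}--\ref{Thm:Typewriter}).

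Apart from \cite{Packing}, the closest results we know concern binary linear codes on symmetric channels. Shulman and Feder \cite{SF} shift the random-coding exponent by a rate penalty computed from the weight spectrum. Samorodnitsky \cite{Sam} bounds the spectrum in terms of erasure performance. Hassani, Kudekar, Mondelli, and Urbanke \cite{HKMU} give sharp erasure-channel bounds on the R\'enyi conditional entropies of a code, and hence on its Gallager function. In Theorem~\ref{Thm:Main} the channel and the constraint are arbitrary, and only the leakage is given. The tools are borrowed. The single-letterization uses the telescoping identity from the image-size problem \cite{KM,CK}, with a divergence cost as in Tyagi and Watanabe \cite{TW}. The passage to error probabilities uses the Augustin mean \cite{Nak}. The exponent within one cloud of a superposition code goes back to K\"orner and Sgarro \cite{KS}.

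Sect.~\ref{Sect:Standard} recalls the random-coding exponent in a conditional form. Sect.~\ref{Sect:Constraints} treats general constraints, and Sect.~\ref{Sect:Polar} treats polar parity checks. Sect.~\ref{Sect:Summary} gives a summary and notes what is left undecided.

\section{Standard random-coding exponent}\label{Sect:Standard}

Fix a discrete memoryless channel $(\cX,w(y|x),\cY)$ with finite alphabets and a strictly positive input distribution $q$. Write $I=I(X;Y)$ for $(X,Y)\sim q(x)w(y|x)$, and assume $I>0$. Logarithms are natural, $h$ is the binary entropy function, and $|z|^+=\max\{z,0\}$. Codes $c_n$ of length $n$ have rate $R$ if they have $e^{nR+o(n)}$ codewords, repetitions allowed. The average error probability under an optimal decoder is $P_e(c_n)$. The length may run through any infinite set of integers, and ``whp'' means with probability tending to one.

We will use the following fact several times. If $\xi\sim P$ and $Q$ is any distribution, then $\log(P(\xi)/Q(\xi))<-z$ has probability at most $e^{-z}$. Therefore
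\begin{equation}\label{Eq:Negative}
\E\left|-\log\frac{P(\xi)}{Q(\xi)}\right|^+\le 1 .
\end{equation}

Let $A$ be an auxiliary variable on a finite set $\cA$, with joint law $P_{AX}$. A \emph{test channel} is a channel $v(y|a,x)$ that vanishes wherever $w(y|x)$ does. Subscripts $v$ and $w$ refer to the laws $P_{AX}v$ and $P_{AX}w$, and
$$
\Delta(v)\defn D(v\|w|P_{AX}).
$$
For $P_X=q$, define
\begin{equation}\label{Eq:EA}
E_A(R)\defn\min_v\big\{\Delta(v)+|I_w(A;Y)+I_v(X;Y|A)-R|^+\big\}.
\end{equation}
When $A$ is constant, this is the random-coding exponent $E_r(R,q)$, which is achieved by unconstrained codes of composition tending to $q$ \cite[Ch.~10]{CK}.

Near $R=I$ the exponent is governed by a variance. On the support of $P_{AX}w$, let
\begin{align*}
i_a(x;y)&=\log\frac{w(y|x)}{P_w(y|a)},\\
\psi(a,x,y)&=i_a(x;y)-\sum_{y'}w(y'|x)\,i_a(x;y'),
\end{align*}
and put $\psi=0$ elsewhere. Let $V_A=\E_w\psi^2$. For constant $A$ and input law $p$, this is the conditional information variance $V(p)$. In general $V_A=\sum_aP_A(a)V(P_{X|A=a})$. The next expansion is standard (cf.\ \cite{AW}); we prove it because we need uniformity in $A$.

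\begin{lemma}\label{Lemma:Variance}
There is a constant $K$, depending only on $w$, such that for $0\le\rho\le1$,
\begin{align}
E_A(I-\delta)&\ge\rho\delta-\E\log\E_w\big[e^{-\rho\psi}\,\big|\,A,X\big]\label{Eq:Cumulant}\\
&\ge\rho\delta-\tfrac12\rho^2V_A-K\rho^3.\label{Eq:Taylor}
\end{align}
If $V_A>0$, then $E_A(I-\delta)\sim\delta^2/(2V_A)$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Since $I=I_w(A;Y)+I_w(X;Y|A)$, we have
$$
I_w(A;Y)+I_v(X;Y|A)=I+\E_v\psi+\Delta(v)-\Delta',
$$
where $\Delta'$ is the conditional divergence of $P_v(y|a)$ from $P_w(y|a)$. Data processing gives $0\le\Delta'\le\Delta(v)$. Thus $E_A(I-\delta)\ge\min_v\{\Delta(v)+\rho(\delta+\E_v\psi)\}$, and this minimum is the right side of \eqref{Eq:Cumulant}.

For fixed $(a,x)$, the values $i_a(x;y)$ lie between $\log w_{\min}$ and $-\log P(x|a)$, where $w_{\min}$ is the least positive entry of $w$. The third derivative in $\rho$ of the logarithm in \eqref{Eq:Cumulant} is a third central moment under a tilted law. Its modulus is therefore at most $|\log(w_{\min}P(x|a))|^3$. The average of this bound over $P(x|a)$ is uniformly bounded, so Taylor's theorem gives \eqref{Eq:Taylor}.

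For the last claim, take $\rho=\delta/V_A$ in \eqref{Eq:Taylor}. In the other direction take $v=w(1-\tau\psi)$, for which $\E_v\psi=-\tau V_A$ and $\Delta(v)=\tau^2V_A/2+O(\tau^3)$. Choose $\tau=\delta/V_A+O(\delta^2)$ with $\tau V_A-\Delta(v)=\delta$. Then the positive part in \eqref{Eq:EA} vanishes.
\end{proof}

\section{Error exponents under constraints}\label{Sect:Constraints}

\subsection{The ensemble and its worst-case exponent}

Following \cite{Packing}, a constraint is a function $\phi:\cS\times\cX^n\to\{0,1\}$, with $\cS$ finite, together with positive weights satisfying $\sum_s\alpha_s\phi(s,x^n)=1$ for all $x^n$. It defines the joint law
$$
p(s,x^n)=\alpha_s\phi(s,x^n)q^n(x^n),
$$
under which $X^n\sim q^n$. A partition of $\cX^n$ into cells is an example, with $\alpha_s=1$. To generate a code, one draws $S$ and then $\lceil e^{nR}\rceil$ independent codewords from $q_S$, where $q_s(x^n)\defn p(x^n|s)$. Let $Y^n$ be the channel output for input $X^n$, and let $i(s;y^n)=\log(p(y^n|s)/p(y^n))$. The rate penalty of a sequence of constraints is
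$$
\gamma^*=\inf\{\gamma:\ i(S;Y^n)\le n\gamma\text{ whp}\}.
$$
By \cite[Lemma~1]{Packing}, the error probability vanishes if $R<I-\gamma^*$.

No exponent follows from $\gamma^*$ without some modification of the ensemble. For example, a constraint may determine the codeword completely with probability $1/n$ at no cost in $\gamma^*$. We therefore allow \emph{pruning}: before the code is drawn, $p(s,x^n)$ is replaced by its conditional law on a set $\cG_n\subset\cS\times\cX^n$ whose probability tends to one. Let $P_{e,n}(R)$ be the mean of $P_e$ over the pruned ensemble, and define
$$
E_\phi(R)\defn\sup_{\{\cG_n\}}\liminf_{n\to\infty}-\frac1n\log P_{e,n}(R).
$$
Upper bounds on $E_\phi$ apply in particular to the unpruned ensemble, with any decoder.

The candidate for the worst case is
\begin{equation}\label{Eq:Estar}
E^*(R,\gamma)\defn\min_{P_{AX},\,v}\big\{\Delta(v)+|J-R|^+\big\},
\end{equation}
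where $P_X=q$ and
$$
J\defn I_v(X;Y|A)+|I_w(A;Y)-\gamma|^+ .
$$
We record its basic properties. The vector
$$
\big(P_X,\ \Delta(v),\ I_v(X;Y|A),\ I_w(X;Y|A)\big)
$$
is the average over $a$ of a continuous function of $P_v(x,y|a)$, which ranges over a compact set. Such vectors thus form a compact convex set, and $|\cA|\le|\cX|+3$ suffices by Carath\'eodory's theorem. For $\rho\ge0$, let
\begin{multline*}
\Phi_\rho(p,j)\defn\min_{P_X=p}\big\{\Delta(v)+\rho I_v(X;Y|A)\\
+\rho\,|j-I_w(X;Y|A)|^+\big\},
\end{multline*}
the minimum being over $P_{AX}$ and $v$. This function is nondecreasing in $j$ and, by compactness, lower semicontinuous in $(p,j)$. Put $E_0^*(\rho)=\Phi_\rho(q,I-\gamma)=\min\{\Delta(v)+\rho J\}$. The expression $\Delta(v)+\rho(J-R)$ is convex in the vector above and linear in $\rho$. The minimax theorem gives
\begin{equation}\label{Eq:Dual}
E^*(R,\gamma)=\max_{0\le\rho\le1}\{E_0^*(\rho)-\rho R\}.
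\end{equation}
If $\Delta(v)=0$ then $J\ge I-\gamma$, so $E^*(R,\gamma)>0$ for $R<I-\gamma$. Let $\Rcr(\gamma)$ be the largest $R\ge0$ with $E^*(R,\gamma)=E_0^*(1)-R$.

\begin{theorem}\label{Thm:Main}
Let $0\le\gamma<I$ and $R>0$.
\begin{enumerate}
\item[(a)] Every sequence of constraints with $\gamma^*\le\gamma$ satisfies $E_\phi(R)\ge E^*(R,\gamma)$.
\item[(b)] Some sequence of partitions, depending on $R$ and $\gamma$, has $\gamma^*\le\gamma$ and $E_\phi(R)=E^*(R,\gamma)$.
\item[(c)] Suppose $R\ge\Rcr(\gamma)$. For the partitions in (b), all codes $c_n$ of a fixed rate $R'>R$ that lie in a single cell satisfy $P_e(c_n)\ge e^{-nE^*(R,\gamma)-o(n)}$.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Upper bound on the probability of error}

The main step compares $w^n$ with an arbitrary channel on blocks, which may have memory.

\begin{lemma}\label{Lemma:Single}
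Let $P$ be any law on $\cX^n$, and let $\bar P$ be the average of its $n$ marginals. For every channel $\tw$ from $\cX^n$ to $\cY^n$ and every $\rho\ge0$,
$$
D(\tw\|w^n|P)+\rho I(P,\tw)\ge n\,\Phi_\rho\big(\bar P,\tfrac1nI(P,w^n)\big).
$$
\end{lemma}

\begin{proof}
We may assume the divergence is finite. Let $X^n\sim P$. Let $Y^n$ and $Z^n$ be the outputs of $w^n$ and $\tw$, independent given $X^n$. Put $A_i=(Z^{i-1},Y_{i+1}^n)$. With $T$ uniform on $[1:n]$ and independent of the rest, set $A=(T,A_T)$ and $(X,Y,Z)=(X_T,Y_T,Z_T)$. Then $X\sim\bar P$, and the law of $Y$ given $(A,X)$ is $w$. Let $v$ be the law of $Z$ given $(A,X)$. We have
\begin{align*}
H(Z^n|X^n)&\stackrel{(a)}{=}\sum_iH(Z_i|X^n,A_i)\le nH(Z|X,A),\\
H(Z^n)&\ge\sum_iH(Z_i|A_i)=nH(Z|A),\\
H(Z^n)-H(Y^n)&\stackrel{(b)}{=}\sum_i[H(Z_i,A_i)-H(Y_i,A_i)]\\
&=n[H(Z|A)-H(Y|A)],
\end{align*}
where (a) uses the conditional independence of $Y^n$ and $Z^n$, and the sum in (b) telescopes. Also $H(Y^n|X^n)=nH(Y|X,A)$, and
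$$
D(\tw\|w^n|P)=-H(Z^n|X^n)-n\E\log w(Z|X).
$$
These relations give
\begin{align*}
D(\tw\|w^n|P)&\ge n\Delta(v),\\
I(P,\tw)&\ge nI(X;Z|A),\\
I(P,\tw)&\ge nI(X;Z|A)+I(P,w^n)-nI(X;Y|A).
\end{align*}
Add the first bound to $\rho$ times the larger of the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}(a)]
Fix $0<\rho\le1$ and $\eta>0$, and let $\lambda=1/(1+\rho)$. In this proof $x$ and $y$ denote words of length $n$. For an output law $Q$, define
\begin{align*}
g_Q(x)&=-\frac1\lambda\log\sum_yw^n(y|x)^\lambda Q(y)^{1-\lambda}\\
&=\min_\nu\big\{D(\nu\|w^n(\cdot|x))+\rho D(\nu\|Q)\big\}.
\end{align*}
Use the minimizers $\nu$ as the rows of $\tw$ in Lemma~\ref{Lemma:Single}. Since $D(\tw\|Q|P)\ge I(P,\tw)$, we obtain, for all $P$ and $Q$,
\begin{equation}\label{Eq:Mean}
\sum_xP(x)g_Q(x)\ge n\,\Phi_\rho\big(\bar P,\tfrac1nI(P,w^n)\big).
\end{equation}

For each $s$, let $Q_s$ minimize $\sum_xq_s(x)g_Q(x)$ over laws on the outputs reachable from $q_s$. This is the Augustin mean. It is positive on all those outputs, because $z^{1-\lambda}$ has infinite slope at zero. The Lagrange condition therefore reads
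\begin{equation}\label{Eq:Augustin}
\sum_xq_s(x)e^{\lambda g_{Q_s}(x)}w^n(y|x)^\lambda=Q_s(y)^\lambda .
\end{equation}
The multiplier equals one, as is seen on multiplying by $Q_s(y)^{1-\lambda}$ and summing over $y$.

We claim that
$$
\cG_n=\{(s,x):g_{Q_s}(x)\ge n(E_0^*(\rho)-\eta)\}
$$
has probability tending to one. Suppose instead that its complement has probability at least $2\zeta>0$ along a subsequence. Let
$$
\imath=\log\frac{w^n(Y^n|X^n)}{p(Y^n|S)}=\log\frac{w^n(Y^n|X^n)}{p(Y^n)}-i(S;Y^n).
$$
By the law of large numbers and $\gamma^*\le\gamma$, we have $\imath\ge n(I-\gamma)-o(n)$ whp. Hence, for $\epsilon_n\to0$ slowly enough, the following set $\cT_n$ has probability tending to one: it consists of the pairs $(s,x)$ for which the type of $x$ is within $\epsilon_n$ of $q$ and
$$
\Pr\{\imath<n(I-\gamma-\epsilon_n)\mid s,x\}\le\epsilon_n.
$$
For large $n$ in the subsequence there is then an $s$ such that $\cB=\{x:(s,x)\in\cT_n\setminus\cG_n\}$ has $q_s(\cB)\ge\zeta$.

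Let $P=q_s(\cdot|\cB)$, so that $\bar P\to q$. The output law of $P$ is at most $p(y|s)/\zeta$. Its information density is therefore at least $n(I-\gamma-\epsilon_n)+\log\zeta$ with probability at least $1-\epsilon_n$. By \eqref{Eq:Negative}, $I(P,w^n)\ge n(I-\gamma)-o(n)$. Now \eqref{Eq:Mean} and lower semicontinuity show that the $P$-mean of $g_{Q_s}$ is at least $nE_0^*(\rho)-o(n)$. This contradicts the definition of $\cB$ and proves the claim.

Delete from $\cG_n$ every $s$ whose section has $q_s$-probability below $1/2$. This removes vanishing probability. Prune to the remaining set, and let $q_s'$ be the resulting codeword law. By \eqref{Eq:Augustin},
$$
\sum_xq_s'(x)w^n(y|x)^\lambda\le2e^{-\lambda n(E_0^*(\rho)-\eta)}Q_s(y)^\lambda .
$$
Gallager's bound \cite[Thm.~5.6.1]{Gal}, applied for each $s$, gives
\begin{align*}
P_{e,n}(R)&\le e^{n\rho R}\max_s\sum_y\Big(\sum_xq_s'(x)w^n(y|x)^\lambda\Big)^{1+\rho}\\
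&\le4e^{-n(E_0^*(\rho)-\rho R-\eta)}.
\end{align*}
Let $\eta\downarrow0$ and use \eqref{Eq:Dual}. The case $\rho=0$ is trivial.
\end{proof}

\subsection{Lower bound on the probability of error}

Fix a law $P_{AX}$, with any $X$-marginal, and a number $\kappa\ge0$. We call sets $\cK_n\subset\cX^n$ \emph{clustered}, with parameters $(P_{AX},\kappa)$, if there are at most $e^{n\kappa+o(n)}$ \emph{centers} in $\cA^n$ such that each word of $\cK_n$ has joint type $P_{AX}+o(1)$ with some center. We call a sequence of constraints clustered if $X^n\in\cK_n(S)$ whp, for sets $\cK_n(s)$ that are clustered uniformly in $s$. The next lemma is the usual sphere-packing argument, applied around a single center.

\begin{lemma}\label{Lemma:Cluster}
Let $v$ be a test channel and let $R>0$.
\begin{enumerate}
\item[(a)] If $\kappa+I_v(X;Y|A)<R$, then codes of rate $R$ inside clustered sets have $P_e(c_n)\ge e^{-n\Delta(v)-o(n)}$.
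\item[(b)] Clustered constraints satisfy
$$
E_\phi(R)\le\Delta(v)+|\kappa+I_v(X;Y|A)-R|^+.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At least half of the messages have error probability at most $2P_e(c_n)$. Among them, $M_0\ge e^{n(R-\kappa)-o(n)}$ share a center $a^n$. Send these messages over $\prod_iv(y_i|a_i,x_i)$, keeping the same decoder. Choose a strictly positive channel $t(y|a)$ and a number $z$ with $D(v\|t|P_{AX})<z<R-\kappa$. By Chebyshev's inequality,
$$
\sum_i\log\frac{v(Y_i|a_i,x_i)}{t(Y_i|a_i)}\le nz
$$
whp, uniformly over these messages. The decoding sets are disjoint, so the average probability of correct decoding is at most $o(1)+e^{nz}/M_0=o(1)$. Some message thus has error probability $1-o(1)$ under $v$. Data processing on its error event gives
$$
n\Delta(v)+o(n)\ge(1-o(1))\log\frac1{2P_e(c_n)}-\log2 .
$$

(b) Fix a pruning and a rate $R'>\max\{R,\kappa+I_v(X;Y|A)\}$. In the pruned ensemble of rate $R'$, whp at least half of the codewords lie in $\cK_n(S)$. Part (a) gives $P_{e,n}(R')\ge e^{-n\Delta(v)-o(n)}$.

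Let $M$ and $M'$ be the code sizes at rates $R$ and $R'$. Counting ML ties as errors at most doubles the average error probability. Split the $M'-1$ competing codewords into groups of size at most $M-1$. The union bound over groups gives
$$
P_{e,n}(R')\le2\left\lceil\frac{M'-1}{M-1}\right\rceil P_{e,n}(R).
$$
Hence $E_\phi(R)\le\Delta(v)+R'-R$. Now let $R'$ decrease to its lower limit.
\end{proof}

\subsection{Superposition constraints}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}(b),(c)]
Let $(P_{AX},v)$ attain \eqref{Eq:Estar}, and put $\kappa=|I_w(A;Y)-\gamma|^+$. Unsubscripted information quantities below refer to $P_{AX}w$.

The covering lemma \cite[Lemma~3.3]{EGK} provides a set $\cL_n\subset\cA^n$ of size at most $e^{nI(A;X)+o(n)}$ and a map $f:\cX^n\to\cL_n$ such that $A^n=f(X^n)$ and $X^n$ have joint type $P_{AX}+o(1)$ whp. Then $(A^n,X^n,Y^n)$ has joint type $P_{AX}w+o(1)$ whp. Given $(A^n,Y^n)$, at most $e^{nH(X|A,Y)+o(n)}$ words $x^n$ produce such a type. It follows that $p(X^n|A^n,Y^n)\ge e^{-nH(X|A,Y)-o(n)}$ whp, and so, whp,
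\begin{equation}\label{Eq:Posterior}
p(A^n|Y^n)=\frac{p(X^n|Y^n)}{p(X^n|A^n,Y^n)}\le e^{-nI(A;X|Y)+o(n)}.
\end{equation}

Give the elements of $\cL_n$ independent uniform labels in $[1:B]$, where $B=\lceil e^{n(I(A;X)-\kappa)}\rceil$. Note that $\kappa\le I(A;X)$. Let $S$ be the label of $A^n$. Averaged over the labels, the number of other centers with label $S$ is at most $|\cL_n|/B$, and their total posterior probability given $Y^n$ is at most $1/B$. By Markov's inequality, whp at most $e^{n\kappa+o(n)}$ centers carry the label $S$, and
\begin{equation}\label{Eq:Label}
B\,p(S|Y^n)\le B\,p(A^n|Y^n)+n\le e^{n\gamma+o(n)}.
\end{equation}
The last step uses \eqref{Eq:Posterior} and
$$
I(A;X)-\kappa-I(A;X|Y)=I(A;Y)-\kappa\le\gamma .
$$
Fix a labeling for which these statements hold whp.

The labels partition $\cX^n$. Move a word to a new singleton cell if it violates the joint-type condition or if its label has too many centers. This affects vanishing probability and can only decrease $p(s|y^n)$ for the original $B$ cells. Those among the $B$ cells with $p(s)<1/(nB)$ have total probability at most $1/n$. Thus \eqref{Eq:Label} gives $i(S;Y^n)\le n\gamma+o(n)$ whp, that is, $\gamma^*\le\gamma$. The $B$ cells are uniformly clustered with parameters $(P_{AX},\kappa)$. Lemma~\ref{Lemma:Cluster}(b) and part (a) of the theorem now prove (b).

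For (c), we first check that $J\le R$ at the minimizer. If $J>R$, then $E^*(J,\gamma)+J\le\Delta(v)+J=E^*(R,\gamma)+R$. By \eqref{Eq:Dual}, the function $r\mapsto E^*(r,\gamma)+r$ is convex and nondecreasing, so it would be constant on $[0,J]$. This would give $\Rcr(\gamma)\ge J>R$, contrary to assumption. Hence $\kappa+I_v(X;Y|A)\le R<R'$ and $\Delta(v)=E^*(R,\gamma)$. Lemma~\ref{Lemma:Cluster}(a) applies to codes in the $B$ cells. A code in a singleton cell has error probability at least $1/2$.
\end{proof}

\subsection{Constraints with no rate penalty}

At $\gamma=0$ we have $E^*(R,0)=\min_AE_A(R)$. Let $\hat V(q)=\sup_AV_A$, where $P_X=q$. This is the upper concave envelope of $V$ at $q$. It is finite by the bound on $i_a$ in the proof of Lemma~\ref{Lemma:Variance}.

\begin{corollary}\label{Cor:Envelope}
If $\hat V(q)>0$, then $\Rcr(0)<I$ and
$$
E^*(I-\delta,0)\sim\frac{\delta^2}{2\hat V(q)}\qquad(\delta\downarrow0).
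$$
\end{corollary}

\begin{proof}
For the lower bound, take $\rho=\delta/\hat V(q)$ in \eqref{Eq:Taylor}. For the upper bound, apply Lemma~\ref{Lemma:Variance} with $V_A$ close to $\hat V(q)$. If $\Rcr(0)\ge I$, then $E^*(R,0)$ would have slope $-1$ on $[0,I]$, which contradicts the expansion.
\end{proof}

As an example, take a binary erasure channel with erasure probability $\epsilon\in(0,1)$ and uniform $q$. For the input law $(1-p,p)$,
$$
V=\epsilon(1-\epsilon)\big[p\log^2p+(1-p)\log^2(1-p)\big].
$$
The bracket has derivative $(2+\log(p(1-p)))\log\frac p{1-p}$, so it is largest when $p(1-p)=e^{-2}$, where it equals $0.5628\ldots$. By symmetry $\hat V(q)$ is the maximum of $V$. Thus, for every $\epsilon$,
$$
\lim_{\delta\downarrow0}\frac{E^*(I-\delta,0)}{E_r(I-\delta,q)}=\frac{\log^22}{0.5628\ldots}=0.853\ldots .
$$
Apply Theorem~\ref{Thm:Main} with $R=I-\delta-\delta^2$ and $R'=I-\delta$. By part (a), used at rates approaching $I$, the cells contain capacity-achieving codes. So for each small $\delta$ there is a capacity-achieving sequence of codes, not necessarily linear, in which no subcodes of rate $I-\delta$ have an exponent above $0.86\,E_r(I-\delta,q)$.

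\section{Lower bounds for polar parity checks}\label{Sect:Polar}

The constraints just constructed were designed to be bad. We now show that polar parity checks have the same cluster structure.

Let $\cX=\F_b$ with $b$ prime, let $n=2^\ell$, and let $G_\ell=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$. Put $U^n=X^nG_\ell^{-1}$ and $H_i=H(U_i|Y^n,U^{i-1})$. We allow any frozen sets $\cF\subset[1:n]$ satisfying
\begin{equation}\label{Eq:Frozen}
\sum_{i\in\cF}(\log b-H_i)+\sum_{i\notin\cF}H_i=o(n).
\end{equation}
For $b=2$, the rule used in \cite{Packing} satisfies \eqref{Eq:Frozen} by source polarization \cite{Source}. For odd $b$ and uniform $q$, such sets exist by \cite{STA}. The constraint is $S=U_\cF$, and we call its cells \emph{polar cosets}. This is the polar parity-check (PPC) ensemble, whose exponent $E_\phi$ we denote by $\Eppc$. As in \cite{Packing}, $I(S;Y^n)\le\sum_{i\in\cF}(\log b-H_i)=o(n)$. Hence $\gamma^*=0$ by \eqref{Eq:Negative} and Markov's inequality.

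\subsection{Clusters in a polar coset}

Fix $N=2^k$ and $1\le m\le N$, and let $n'=n/N$. Write $x^n$ row by row in an $N\times n'$ array, and regard each column as one input to $w^N$. For a column $x^N$, let $a$ consist of the first $m$ entries of $x^NG_k^{-1}$. The resulting sequence $a^{n'}$ is the center of $x^n$. Let $A$ be the corresponding variable for $X^N\sim q^N$, and put $H_0=H(A|Y^N)$.

\begin{lemma}\label{Lemma:Polar}
Assume \eqref{Eq:Frozen}.
\begin{enumerate}
\item[(a)] Every polar coset has at most $e^{n'(m\log b-H_0)+o(n)}$ centers.
\item[(b)] Whp the coset indexed by $S$ has at most $e^{n'(H(\sigma)-H_0)+o(n)}$ centers of type $\sigma$, simultaneously for all $\sigma$.
\item[(c)] $\Eppc(R)\le\frac1NE_A(NR)$, where $E_A$ is computed for the channel $w^N$ and the input law $q^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G_\ell^{-1}=G_k^{-1}\otimes G_{\ell-k}^{-1}$, the array of $u^n$ is obtained by transforming the columns with $G_k^{-1}$ and then the rows with $G_{\ell-k}^{-1}$. So the prefix $u^{mn'}$ and the center determine each other, and $\sum_{i\le mn'}H_i=n'H_0$. Let $\cF'=\cF\cap[1:mn']$. By \eqref{Eq:Frozen},
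$$
|\cF'|\log b=n'H_0+o(n).
$$
A coset has $b^{mn'-|\cF'|}$ prefixes, which gives (a).

The variable $S'=U_{\cF'}$ is a function of the center, and also of $S$. Moreover,
$$
H(S')\ge\sum_{i\in\cF'}H_i=|\cF'|\log b-o(n).
$$
Apply \eqref{Eq:Negative}, with $Q$ uniform, and Markov's inequality. They show that $p(S')\le e^{-n'H_0+o(n)}$ whp. Let $L_\sigma(s')$ count the centers of type $\sigma$ that give $s'$. Since $\sum_{s'}L_\sigma(s')\le e^{n'H(\sigma)}$, the expectation of $L_\sigma(S')$ restricted to this event is at most $e^{n'(H(\sigma)-H_0)+o(n)}$. Markov's inequality and a union bound over the polynomially many types give (b).

The columns of $X^n$ have type $q^N+o(1)$ whp. By (b), the constraint is then clustered for the channel $w^N$, with $\kappa=H(A)-H_0=I(A;Y^N)$. Lemma~\ref{Lemma:Cluster}(b) gives (c).
\end{proof}

With Lemma~\ref{Lemma:Variance}, part (c) yields
\begin{equation}\label{Eq:Ratio}
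\limsup_{\delta\downarrow0}\frac{\Eppc(I-\delta)}{E_r(I-\delta,q)}\le\frac{NV(q)}{V_A}
\end{equation}
whenever both variances are positive. The polar transform does not increase the total varentropy of binary variables \cite{Varentropy}. The variance $V_A$, however, is conditioned on the input, and it can exceed $NV(q)$. From here on we take $m=1$.

\subsection{Non-uniform binary inputs}

\begin{theorem}\label{Thm:Nonuniform}
Let $q$ be any strictly positive, non-uniform law on $\{0,1\}$. There is a channel with at most three outputs on which, for all frozen sets satisfying \eqref{Eq:Frozen},
$$
\limsup_{\delta\downarrow0}\frac{\Eppc(I-\delta)}{E_r(I-\delta,q)}<1 .
$$
If $q(0),q(1)>1/e$, the channel can be chosen so that $q$ achieves its capacity.
\end{theorem}

The threshold $1/e$ cannot be lowered. On a binary-input channel of positive capacity, the optimal input probabilities are never below $1/e$ \cite{MR}.

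\begin{proof}
Let the channel reveal the input $x$ with probability $\theta r_x$ and erase it otherwise. Here $r_0,r_1\ge0$ are bounded and $\theta$ is small. We have $A=X_1\oplus\cdots\oplus X_N$.

Fix $N$ and an input $x^N$. If all symbols are erased, then $i_a=O(\theta)$. With probability $\theta r_{x_j}+O(\theta^2)$ only symbol $j$ is revealed, and then $i_a=-\log\Pr\{X_j=x_j|A=a\}+O(\theta)$. The other outputs have total probability $O(\theta^2)$, and $i_a$ is bounded on them. Put $\pi=\Pr\{X_1=1|A\}$ and
$$
\omega(p)=r_1\,p\log^2p+r_0(1-p)\log^2(1-p).
$$
This computation, and the same one without $A$, give
\begin{align*}
V_A/N&=\theta\,\E\,\omega(\pi)+O(\theta^2),\\
V(q)&=\theta\,\omega(q(1))+O(\theta^2),
\end{align*}
uniformly for bounded $r_0,r_1$.

With $\beta=q(0)-q(1)\ne0$, the odds $\pi/(1-\pi)$ take the two values
$$
\frac{q(1)}{q(0)}\left(\frac{1+\beta^{N-1}}{1-\beta^{N-1}}\right)^{\pm1}.
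$$
So $\pi$ is non-constant, has mean $q(1)$, and tends uniformly to $q(1)$ as $N$ grows. If $\omega''(q(1))>0$, Jensen's inequality gives $\E\,\omega(\pi)>\omega(q(1))>0$ for a large fixed $N$. Then $V_A>NV(q)>0$ for small $\theta$, and \eqref{Eq:Ratio} applies.

Now $(p\log^2p)''=2(1+\log p)/p$, which is positive for $p>1/e$. For the first claim, take $r_x=1$ on the more likely input and $r_x=0$ on the other. If $q(0),q(1)>1/e$, then any positive $r_0,r_1$ give $\omega''(q(1))>0$. In that case let $t$ be the output law. The input $q$ achieves capacity when $D(w(\cdot|1)\|t)-D(w(\cdot|0)\|t)=0$. This difference equals
$$
\theta\big[r_0(1+\log q(0))-r_1(1+\log q(1))\big]+O(\theta^2).
$$
Take $r_0=1$. By the intermediate value theorem, the difference vanishes at some $r_1(\theta)$ tending to $(1+\log q(0))/(1+\log q(1))>0$. Choose $N$ for this limiting value and then take $\theta$ small.
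\end{proof}

\subsection{Unbounded losses for all subcodes}

Theorem~\ref{Thm:Nonuniform} concerns the ensemble, and one might hope to avoid the loss by selecting codewords with care. The next two results rule this out on particular channels.

Both proofs use $N=2$, so that $A=X_1-X_2$, and both begin with the same reduction. Keep the better half of the messages, and among them keep the most frequent column type. This preserves the rate and at most doubles $P_e$. By passing to subsequences, we may assume that the column type converges to a law $P$ on $\cX^2$. If the number of centers is at most $e^{n'\kappa+o(n)}$, Lemma~\ref{Lemma:Cluster}(a) gives
\begin{equation}\label{Eq:Pairs}
P_e(c_n)\ge e^{-n\Delta(v)/2-o(n)}
\end{equation}
for any $v$ with $\kappa+I_v(X^2;Y^2|A)<2R$ under the input law $P$.

\begin{theorem}\label{Thm:Z}
Consider the Z-channel $w(1|1)=1$, $w(0|0)=w(1|0)=1/2$, with $q(1)=\epsilon$ sufficiently small. Let $R=I-\epsilon^2\log(1/\epsilon)$. Then
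$$
E_r(R,q)\ge\epsilon^2\big(\log(1/\epsilon)-1\big).
$$
Under \eqref{Eq:Frozen}, whp the coset indexed by $S$ is such that every code of rate $R$ in it with codeword weights at most $\epsilon n+o(n)$ has
$$
P_e(c_n)\ge\exp\big\{-34\,n\,\epsilon^3\log^2(1/\epsilon)-o(n)\big\}.
$$
\end{theorem}

\begin{proof}
Let $\delta=\epsilon^2\log(1/\epsilon)$. For a constant auxiliary variable, $\psi=0$ on input $1$, and $\psi=\pm\frac12\log\frac{1+\epsilon}{1-\epsilon}$ on input $0$. So \eqref{Eq:Cumulant} with $\rho=1$ gives $E_r(R,q)\ge\delta+\frac12\log(1-\epsilon^2)\ge\delta-\epsilon^2$.

Take a coset as in Lemma~\ref{Lemma:Polar}(b). Let $\mu=P(01)+P(10)$ and $\nu=P(11)$. The weight condition gives $\mu+2\nu\le2\epsilon$, and we may use $\kappa=h(\mu)-H_0$. Let $v$ agree with $w^2$ on the inputs $00$ and $11$. On $01$ and $10$, let it output $11$ with probability $\frac12+\tau$ and reproduce the input otherwise, where $\tau=2\delta/(\epsilon\log2)<\frac12$. Bounding divergence by $\chi^2$-divergence, we get $\Delta(v)\le4\mu\tau^2\le8\epsilon\tau^2$.

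Given $A=1$, the channel $v$ is an erasure channel. Given $A=0$, we bound the information by the divergence from the uniform output law. Thus
\begin{align*}
I_v(X^2;Y^2|A)&\le\mu(\tfrac12-\tau)\log2+\nu\log4\\
&\le\big(2\epsilon-\mu(\tfrac12+\tau)\big)\log2 .
\end{align*}
The sum of this bound and $h(\mu)$ increases for $\mu\le1/3$. Evaluating it at $\mu=2\epsilon$ gives
$$
\kappa+I_v(X^2;Y^2|A)\le h(2\epsilon)-H_0+\epsilon(1-2\tau)\log2 .
$$

It remains to estimate $H_0$, which is computed under $q^2$ and $w^2$. There $A=1$ has probability $2\epsilon(1-\epsilon)$ and contributes $\epsilon(1-\epsilon)\log2$ to $I(X^2;Y^2|A)$. Hence
\begin{align*}
H_0&=H(A)-2I+I(X^2;Y^2|A)\\
&\ge h(2\epsilon-2\epsilon^2)-2I+\epsilon(1-\epsilon)\log2 .
\end{align*}
By the concavity of $h$,
\begin{multline*}
h(2\epsilon)-h(2\epsilon-2\epsilon^2)+\epsilon^2\log2\\
\le2\epsilon^2\log\frac1{\sqrt2\,\epsilon(1-\epsilon)}<2\delta .
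\end{multline*}
Together these give $\kappa+I_v(X^2;Y^2|A)<2I+2\delta-2\epsilon\tau\log2=2R$. Finally, $\Delta(v)/2\le16\delta^2/(\epsilon\log^22)<34\,\delta^2/\epsilon$, so \eqref{Eq:Pairs} completes the proof.
\end{proof}

The ratio of the two exponents is $O(\epsilon\log(1/\epsilon))$. Over larger alphabets an unbounded loss occurs with uniform inputs, with no weight condition, and in every coset.

\begin{theorem}\label{Thm:Typewriter}
Let $b$ be an odd prime, and let $Y=X+Z$ over $\F_b$ with $Z$ uniform on $\{0,1\}$. Let $q$ be uniform, so that $I=\log(b/2)$ is the capacity, and let $0<\delta<\frac14\log2$. Then $E_r(I-\delta,q)=\delta$. Under \eqref{Eq:Frozen}, every code of rate $I-\delta$ in any polar coset has $P_e(c_n)\ge e^{-nE-o(n)}$, where
$$
E=\frac12\left[\log2-h\left(\frac12+\frac{2\delta}{\log2}\right)\right]\le17\,\delta^2 .
$$
\end{theorem}

\begin{proof}
For a constant auxiliary variable, $\psi=0$. So \eqref{Eq:Cumulant} with $\rho=1$ and the choice $v=w$ give $E_r(I-\delta,q)=\delta$.

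For $A=X_1-X_2$ we have $H_0=H(Z_1-Z_2)=\frac32\log2$. By Lemma~\ref{Lemma:Polar}(a) we may use $\kappa=\log b-\frac32\log2$. Let $v$ add a noise pair $\tilde Z^2\in\{0,1\}^2$ with uniform marginals and $\Pr\{\tilde Z_1=\tilde Z_2\}=\frac12+\tau$. Then $\Delta(v)=\log2-h(\frac12+\tau)\le4\tau^2$. Since $Y_1-Y_2=A+\tilde Z_1-\tilde Z_2$, every input law $P$ satisfies
\begin{align*}
I_v(X^2;Y^2|A)&\le\log b+H(\tilde Z_1-\tilde Z_2)-H(\tilde Z^2)\\
&=\log b-(\tfrac12+\tau)\log2 .
\end{align*}
Thus $\kappa+I_v(X^2;Y^2|A)\le2I-\tau\log2$. Apply \eqref{Eq:Pairs} and let $\tau$ decrease to $2\delta/\log2$.
\end{proof}

The order $\delta^2$ is exact. Indeed, Theorem~\ref{Thm:Main}(a) and \eqref{Eq:Taylor} bound $\Eppc(I-\delta)$ from below by a positive multiple of $\delta^2$.

\section{Summary}\label{Sect:Summary}

The hypothesis of the packing lemma in \cite{Packing} guarantees the exponent $E^*(R,\gamma)$, after pruning and with ML decoding, and it guarantees nothing larger. The obstruction is a cloud structure. The centers can be just numerous enough to hide the constraint from typical noise, while atypical noise confuses the words inside one cloud. The first stages of the polar transform create such clouds. On the channels of Theorems~\ref{Thm:Z} and~\ref{Thm:Typewriter}, under the conditions stated there, no expurgation repairs the resulting loss.

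We have not determined $\Eppc(R)$ itself. It lies between $E^*(R,0)$ and the bounds of Lemma~\ref{Lemma:Polar}(c). Our polar examples all use non-uniform or non-binary inputs, and we claim no loss for binary polar parity checks with uniform inputs.

\end{document}
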